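# The Coverage Cost of Stopping Consensus Early in Distributed Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In histogram-based distributed conformal prediction (H-DCP), $K$ devices average their score histograms for $T$ rounds, and each device then reads off a quantile. Existing guarantees raise the quantile level by a margin proportional to the consensus error $\rho^T$, where $1-\rho$ is the absolute spectral gap. We ask how much coverage an unfinished consensus actually loses, and show that the coverage averaged over devices is restored faster than consensus is reached. For a fixed consensus matrix, the worst-case loss is $\rho^{\kappa(\rho)T}$ up to powers of $T$. The exponent $\kappa(\rho)$ is explicit, lies between $3/2$ and $25/16$, and tends to $25/16$ as the gap closes. For directed or time-varying mixing with total contraction $\lambda$, the worst-case loss at level $\beta$ is asymptotic to $(2\pi)^{-1/2}(\beta(1-\beta))^{1/4}\lambda^{3/2}\log(1/\lambda)$. We also locate the sharp threshold on the number of rounds needed to protect every individual device. No smoothness or similarity of the local distributions is assumed.

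## 1. Introduction

### 1.1 Context and Motivation

Conformal prediction (CP) turns a quantile of held-out scores into a prediction set with guaranteed coverage. When several parties hold the scores, a server can compute or approximate this quantile (Humbert et al., 2023; Lu et al., 2023; Zhu et al., 2024). Wen et al. (2025) removed the server. In their H-DCP protocol, devices run linear consensus (Xiao & Boyd, 2004) on histograms with $M$ bins. For equal sample sizes, they prove that coverage holds if the quantile level is raised by $2\sqrt{KM}\rho^T$.

This margin treats all of the consensus error as harmful. However, consensus conserves mass: histogram mass that is missing at one device is present at another. Some devices therefore under-cover while others over-cover. Because a quantile is a nonlinear function of a histogram, the two effects need not cancel. We determine how much coverage is lost after the cancellation.

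### 1.2 Main Contributions

1. **Fixed networks.** For a query answered by a uniformly random device, we find the exact exponential rate of the worst-case coverage loss, for every spectral gap (Theorem 4.3). A margin $\rho^{\kappa(\rho)T}$ is necessary and sufficient up to powers of $T$, with no dependence on $K$ or $M$.
2. **Time-varying networks.** For arbitrary doubly stochastic mixing, we find the worst-case loss together with its leading constant (Theorem 4.4). The exponent falls to $3/2$, and a logarithmic factor is unavoidable.
3. **Individual devices.** The worst-case loss at a single device has a sharp transition at $\log K/(2\sqrt{1-\rho^2}\operatorname{arccosh}(1/\rho))$ rounds (Theorem 5.1). For small gaps, this is about half the number of rounds given by the standard spectral bound.

### 1.3 Notations

We write $\nu$ for the uniform distribution on the devices, $\langle f\rangle$ for the $\nu$-average of $f$, and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. For a matrix, $\|\cdot\|_p$ is the induced norm on complex vectors. The matrix $J$ has all entries equal to $1/K$. The symbol $W^T$ denotes a power, and $W^\top$ a transpose. Given $p$, we set $\theta=1-1/p$.

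## 2. Problem Description

We use the model of Wen et al. (2025). Device $k$ holds $n_k\ge1$ i.i.d. scores $S_{i,k}\in[0,1]$ with an arbitrary law $\mathrm P_k$, independently across devices. Let $N=\sum_k(n_k+1)$ and $w_k=(n_k+1)/N$. An independent test score is drawn from $\sum_kw_k\mathrm P_k$. We fix a constant $B$ and assume $\max_kKw_k\le B$. Equal sample sizes correspond to $B=1$.

Communication is summarized by a nonnegative doubly stochastic matrix $A$ that does not depend on the data. On a *fixed network*, $A=W^T$, where $W$ is symmetric, nonnegative and stochastic, with

$$\|W-J\|_2\le\rho,\qquad 0<\rho<1 .$$

The consensus step size is absorbed into $W$.

Let $\Gamma$ round scores up to the grid $\{1/M,\dots,1\}$. At level $\beta\in(0,1)$, the H-DCP threshold $q_k$ is the smallest grid point $s$ with

$$\frac KN\sum_jA_{kj}\,\#\{i:\Gamma(S_{i,j})\le s\}\ge\beta, \tag{1}$$

and $q_k=1$ if there is none. For a target coverage $1-\alpha$, the *margin* is $\beta-(1-\alpha)$. It equals the parameter $\epsilon^{\text{H-DCP}}$ of Wen et al. (2025) multiplied by $1-K/N$.

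The coverage of device $k$ is $c_k=\Pr(\Gamma(S_{\rm test})\le q_k)$. The *network-average coverage* $\bar c=\langle c\rangle$ is the marginal coverage when a uniformly random device answers the query. We study three worst-case losses:

- $\Delta_T(\rho)=\sup(\beta-\bar c)$, over fixed networks of any size.
- $\Delta^{\rm gen}(\lambda)=\sup(\beta-\bar c)$, over all $A$ of any size with $\|A-J\|_2\le\lambda$. This includes products of directed and time-varying doubly stochastic steps.
- $\Delta^{\max}_{K,T}(\rho)=\sup\max_k(\beta-c_k)$, over fixed networks with $K$ devices.

Each supremum also runs over $M$, the sample sizes and the score laws.

## 3. Background

### 3.1 Coverage under Inexact Aggregation

For $A=J$, Lu et al. (2023) proved $c_k\ge\beta$ by adding one virtual point to each device. We use the same idea.

The existing bounds for inexact aggregation that we know of are first order in the error. Wen et al. (2025) pay for a norm of the histogram error, and Wen et al. (2026) pay for the uniform error of a distribution sketch. The bound of Barber et al. (2023) for weighted CP is linear in total variation distances. To our knowledge, higher-order coverage bounds for consensus have not been studied, nor have matching lower bounds.

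### 3.2 Related Tools

**Quantile expansions.** For i.i.d. samples with quantile error of order $\lambda$, the Bahadur–Kiefer remainder has order $\lambda^{3/2}$ up to logarithms (Bahadur, 1966; Kiefer, 1967). We use the same decomposition, with a spectral bound in place of independence. Our logarithm and its factor $1/\pi$ come from the mechanism behind triangular truncation (Kwapień & Pełczyński, 1970; Angelos et al., 1992). The constant also involves the extremal problem of Carlson (1934).

**Contraction in $L^p$.** Riesz–Thorin interpolation gives the rate $\rho^{2\theta}$ for $p\le2$ (see Rudolf, 2012, and Cattiaux et al., 2010, for diffusions). This does not yield the correct exponent here. Our improvement starts from a symmetrization of Stroock–Varopoulos type (Varopoulos, 1985), followed by a Jensen step analogous to that of Gouëzel et al. (2015).

**Mixing times.** The standard spectral bound gives mixing after about $\log K/(2\log(1/\rho))$ steps (Levin & Peres, 2017). The threshold in Theorem 5.1 equals the cutoff time of $d$-regular Ramanujan graphs when $\rho=2\sqrt{d-1}/d$ (Lubetzky & Peres, 2016). Its denominator also appears in the entropy inequality of Gouëzel et al. (2015) for random walks on groups.

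## 4. Network-Average Coverage

### 4.1 Cancellation of the First-Order Error

Measure scores by their pooled rank. Let $D_k(u)$ be the error of device $k$'s cumulative histogram at rank $u$, and let $u_k$ be the rank of its threshold. Then $\beta-u_k=D_k(u_k)$. Conservation of mass gives $\langle D(\beta)\rangle=0$, so

$$\beta-\langle u\rangle=\big\langle D_k(u_k)-D_k(\beta)\big\rangle. \tag{2}$$

Only the error on the short interval between $\beta$ and $u_k$ remains. The difficulty is that this interval depends on the device and on the error itself.

**Proposition 4.1.** *Let $\|A-J\|_2\le\lambda<1$. Then $\beta-\bar c\le2\sqrt B\,\lambda$. Moreover, for every $p\in[8/5,2]$,*

$$\beta-\bar c\le C_B\,\|A-J\|_p\,\lambda^{1/p}\log\frac e\lambda+\Big(1+\frac B{1-\beta}\Big)\lambda^2,$$

*where $C_B$ depends only on $B$.*

*Proof:* See Appendix A.2. □

### 4.2 Fixed Networks

Define

$$h=\operatorname{arccosh}\frac1\rho,\qquad v=\frac{\log(1/\rho)}{2h},\qquad \Phi(v)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v),$$

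and

$$\kappa(\rho)=\frac32+\frac{\Phi(v)}{\log(1/\rho)}. \tag{3}$$

The choice $p=2$ in Proposition 4.1 gives the exponent $3/2$. The next estimate shows that some $p<2$ does better.

**Proposition 4.2.** *On every fixed network, for $1<p<\infty$, $\zeta=|1-2/p|$ and $T\ge1$,*

$$\|W^T-J\|_p\le90\,\rho^{-3/2}\,T^2\left(\frac{\cosh\zeta h}{\cosh h}\right)^T .$$

*Proof:* See Appendix A.3. □

**Theorem 4.3 (Exact coverage exponent).** *There are constants $C_1,C_2>0$, depending only on $\rho$, $B$ and $\beta$, and locally uniform in $\beta$, such that*

$$C_1T^{-3/2}\rho^{\kappa(\rho)T}\le\Delta_T(\rho)\le C_2T^3\rho^{\kappa(\rho)T}.$$

*The upper bound holds for all $T\ge1$, and the lower bound for $T\ge T_0(\rho)$. Furthermore, $3/2<\kappa(\rho)<25/16$, and $\kappa$ tends to $3/2$ as $\rho\to0$ and to $25/16$ as $\rho\to1$.*

*Proof:* See Appendix A.4. □

Hence, for large $T$, a margin of order $T^3\rho^{\kappa T}$ ensures $\bar c\ge1-\alpha$, while a margin $o(T^{-3/2}\rho^{\kappa T})$ does not.

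### 4.3 Directed and Time-Varying Networks

**Theorem 4.4 (Sharp loss under general mixing).** *Let $B=1$. As $\lambda\to0$,*

$$\Delta^{\rm gen}(\lambda)=(1+o(1))\,\frac{(\beta(1-\beta))^{1/4}}{\sqrt{2\pi}}\;\lambda^{3/2}\log\frac1\lambda .$$

*The same formula holds for $\Delta_1(\lambda)$, the loss after one symmetric step.*

*Proof:* See Appendix A.5. □

Symmetry alone therefore gives no gain. The gain over $3/2$ in Theorem 4.3 comes from applying the same symmetric matrix repeatedly.

## 5. Coverage at Every Device

A single device does not benefit from cancellation, so the network size matters. Let

$$T^*=\frac{\log K}{2h\tanh h}.$$

**Theorem 5.1 (Sharp number of rounds).** *For $T>T^*$,*

$$\Delta^{\max}_{K,T}(\rho)\le45B\rho^{-3/2}T^2\exp\left(-\frac{(1-\rho^2)(T-T^*)^2}{2T}\right). \tag{4}$$

*Fix $\rho,\delta\in(0,1)$ and let $K\to\infty$. Then $\Delta^{\max}_{K,T}(\rho)\to0$ if $T\ge(1+\delta)T^*$, and $\Delta^{\max}_{K,T}(\rho)\to\beta$ if $T\le(1-\delta)T^*$.*

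*Proof:* See Appendix A.6. □

Below the threshold, some device can have vanishing coverage at any fixed level $\beta<1$. The table evaluates (3) and compares $T^*$ with the spectral bound $T_{\rm sp}=\log K/(2\log(1/\rho))$. The guarantee of Wen et al. (2025) has exponent $1$ and becomes informative only after more than $T_{\rm sp}$ rounds.

| $\rho$ | $0.1$ | $0.5$ | $0.9$ | $\to1$ |
|---|---|---|---|---|
| $\kappa(\rho)$ | 1.533 | 1.551 | 1.560 | 1.5625 |
| $T^*/T_{\rm sp}$ | 0.773 | 0.608 | 0.517 | 0.5 |

## 6. Conclusion

We have determined the worst-case coverage cost of stopping H-DCP early, both on average over the network and at the worst device. The network-average cost is of higher order than the consensus error.

The results assume nonnegative weights, and the constants in Theorems 4.3 and 5.1 are not optimized. The lower bounds concern the rule (1), and they use networks of unbounded degree that depend on $T$, $\lambda$ or $K$. The exponent under a degree constraint, or with randomized levels, remains open.

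## References

Angelos, J. R., Cowen, C. C., and Narayan, S. K. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170, 1992.

Bahadur, R. R. A note on quantiles in large samples. *Ann. Math. Statist.*, 37, 1966.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Conformal prediction beyond exchangeability. *Ann. Statist.*, 51, 2023.

Carlson, F. Une inégalité. *Ark. Mat. Astr. Fys.*, 25B, 1934.

Cattiaux, P., Guillin, A., and Roberto, C. Poincaré inequality and the $L^p$ convergence of semi-groups. arXiv:1003.0784, 2010.

Gouëzel, S., Mathéus, F., and Maucourant, F. Sharp lower bounds for the asymptotic entropy of symmetric random walks. *Groups Geom. Dyn.*, 9, 2015.

Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. One-shot federated conformal prediction. *ICML*, 2023.

Kiefer, J. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 38, 1967.

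Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

Lu, C., Yu, Y., Karimireddy, S. P., Jordan, M., and Raskar, R. Federated conformal predictors for distributed uncertainty quantification. *ICML*, 2023.

Lubetzky, E. and Peres, Y. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 26, 2016.

Rudolf, D. Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.*, 485, 2012.

Varopoulos, N. Th. Hardy–Littlewood theory for semigroups. *J. Funct. Anal.*, 63, 1985.

Wen, H., Xing, H., and Simeone, O. Distributed conformal prediction via message passing. *ICML*, 2025. arXiv:2501.14544.

Wen, H., Simeone, O., and Xing, H. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.

Xiao, L. and Boyd, S. Fast linear iterations for distributed averaging. *Systems Control Lett.*, 53, 2004.

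Zhu, M., Zecchin, M., Park, S., Guo, C., Feng, C., and Simeone, O. Federated inference with reliable uncertainty quantification over wireless channels via conformal prediction. *IEEE Trans. Signal Process.*, 72, 2024.

## A. Proofs of Main Results

### A.1 Preliminaries

**Rank representation.** Give each device one extra independent score. Order the $N$ quantized scores, breaking ties uniformly at random. Let $f_j$ equal $K$ on $((r-1)/N,r/N]$ if rank $r$ belongs to device $j$, and $0$ otherwise. Then $\langle f(u)\rangle=1$ for $u\in(0,1]$, and $\int_0^1 f_j=Kw_j\le B$. With $g_k=\sum_jA_{kj}f_j\ge0$, define

$$D_k[\varphi]=\int_0^1(g_k-1)\varphi=\sum_j(A-J)_{kj}\int_0^1f_j\varphi,\qquad D_k(u)=D_k[1_{(-\infty,u]}]. \tag{5}$$

The function $G_k(u)=u+D_k(u)$ is continuous and nondecreasing, and it maps $\mathbb R$ onto $\mathbb R$. Let $u_k$ be the smallest solution of $G_k(u)=\beta$. The columns of $A$ sum to one, so $\langle D[\varphi]\rangle=0$ and (2) holds.

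**Lemma A.1.** *Let $\|A-J\|_2\le\lambda$ and $\Lambda_p=B^\theta\|A-J\|_p$.*

1. *$c_k\ge\mathbb E\min(u_k,1)$.*
2. *$\|D[\varphi]\|_p\le\Lambda_p\|\varphi\|_{L^p[0,1]}$ for complex $\varphi$.*
3. *For $\delta>0$, each of $\nu(u_k>\beta+\delta)$ and $\nu(u_k<\beta-\delta)$ is at most $B\lambda^2/\delta^2$.*

*Proof.* 1. Take the test score to be the extra score of a device drawn with probabilities $w_j$. The scores within each device are exchangeable. Hence, given $(f_j)$, the test rank $r$ is uniform on $\{1,\dots,N\}$.

If device $k$ fails to cover, then (1) holds at $q_k$, and every score counted there has rank below $r$. So $G_k((r-1)/N)\ge\beta$, which means $(r-1)/N\ge u_k$. The event $(r-1)/N<u_k$ has conditional probability at least $\min(u_k,1)$.

2. Hölder's inequality gives $|\int f_j\varphi|^p\le B^{p-1}\int f_j|\varphi|^p$. Average over $j$ and use (5).

3. The two events imply $|D_k(\beta+\delta)|\ge\delta$ and $|D_k(\beta-\delta)|\ge\delta$, respectively. Apply Chebyshev's inequality and part 2 with $p=2$. □

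Parts 2 and 3 hold for every realization of the scores, as do all later upper bounds derived from them.

**Large samples.** The lower bounds use the following consequence of the law of large numbers. Let $F_j$ be the score distribution functions and $F=\langle F_j\rangle$. Suppose that $\sum_jA_{kj}F_j$ is below $\beta$ to the left of a point $s_k$ and above $\beta$ to its right, and that $F$ is continuous at $s_k$. If $M$ and the common sample size tend to infinity, then $q_k\to s_k$ in probability, and

$$c_k\to F(s_k). \tag{6}$$

### A.2 Proof of Proposition 4.1

**Lemma A.2.** *Let $I=[a,a']$ and $0<\tau\le|I|$. Let $E$ be a set of devices with $u_k\in I$ for all $k\in E$. Then*

$$\big\langle1_E\,(D_k(u_k)-D_k(a))\big\rangle\le\tau\nu(E)+\Lambda_p\,\nu(E)^\theta|I|^{1/p}\Big(\frac1\pi\log\frac{|I|}\tau+2\Big).$$

*Proof.* Let $\psi$ equal $0$ on $(-\infty,-2\tau]$, equal $1$ on $[0,\infty)$, and be linear in between. For $k\in E$, the function $1_I\psi(u_k-\cdot)-1_{[a,u_k]}$ is nonnegative and has integral at most $\tau$. Since $g_k-1\ge-1$,

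$$D_k(u_k)-D_k(a)\le\tau+D_k[1_I\,\psi(u_k-\cdot)].$$

We use the identity

$$\psi(t)=\frac12+\frac1\pi\int_0^\infty\sin(\xi(t+\tau))\,\frac{\sin\tau\xi}{\tau\xi}\,\frac{d\xi}\xi .$$

Put $V=\Lambda_p\nu(E)^\theta|I|^{1/p}$. By Hölder's inequality and Lemma A.1, $\langle1_E|D[1_I\varphi]|\rangle\le V\sup_I|\varphi|$ whenever $\varphi$ does not depend on $k$.

Write $u_k-u+\tau=x_k-y$, where $x_k=u_k+\tau-a\in[0,2|I|]$ and $y=u-a\in[0,|I|]$. We can separate the variables in two ways:

$$\sin\xi(x_k-y)=\operatorname{Im}\big(e^{i\xi x_k}e^{-i\xi y}\big)=\sin\xi x_k\cos\xi y-\cos\xi x_k\sin\xi y .$$

Together they give $\langle1_E|D_k[1_I\sin\xi(x_k-y)]|\rangle\le V\min(1,3\xi|I|)$. By Fubini's theorem, the average of $1_ED_k[1_I\psi(u_k-\cdot)]$ is at most

$$\frac V2+\frac V\pi\int_0^\infty\min(1,3\xi|I|)\min\Big(1,\frac1{\tau\xi}\Big)\frac{d\xi}\xi=\frac V2+\frac V\pi\Big(2+\log\frac{3|I|}\tau\Big).$$

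Finally, $1/2+(2+\log3)/\pi<2$. □

The first claim of the proposition follows from Lemma A.1, since

$$\langle(\beta-u)_+\rangle\le\int_0^\infty\min(1,B\lambda^2/\delta^2)\,d\delta=2\sqrt B\lambda .$$

For the second claim, let $E_0=\{|u_k-\beta|\le\lambda\}$ and $E_i=\{2^{i-1}\lambda<|u_k-\beta|\le2^i\lambda\}$ for $i\ge1$. Lemma A.1 gives $\nu(E_i)\le8B\,4^{-i}$. Apply Lemma A.2 with $I=[\beta-2^i\lambda,\beta+2^i\lambda]$ and $\tau=\lambda^2$. Replacing $D_k(a)$ by $D_k(\beta)$ costs at most one more $V$. Thus

$$\big\langle1_{E_i}(D_k(u_k)-D_k(\beta))\big\rangle\le\lambda^2\nu(E_i)+C_B'\,\Lambda_p\lambda^{1/p}\log\frac e\lambda\cdot(i+1)\,2^{-(3\theta-1)i}. \tag{7}$$

Since $\theta\ge3/8$, these bounds are summable in $i$. The claim follows from (2), part 1 of Lemma A.1, and

$$\langle(u-1)_+\rangle\le\int_{1-\beta}^\infty \frac{B\lambda^2}{\delta^2}\,d\delta=\frac{B\lambda^2}{1-\beta}.\qquad\square$$

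### A.3 Proof of Proposition 4.2

By symmetry and duality, we may assume $p\ge2$. For $x\in(0,1]$, put $r(x)=x\cosh(\zeta\operatorname{arccosh}(1/x))$. The function $r$ is increasing, because $\cosh(\zeta t)/\cosh t$ decreases in $t\ge0$. The ratio $r(x)/x$ is nonincreasing and at least $1$. The claimed rate is $r(\rho)$.

**Step 1: a one-step inequality.** Let $Q$ be symmetric and nonnegative, with row sums at most one and $\|Q\|_2\le\rho'\le1$. We show that

$$\langle f^{p-1}Qf\rangle\le r(\rho')\|f\|_p^p\qquad\text{for all }f\ge0. \tag{8}$$

We may assume $Q\ne0$, $f>0$ and $\|f\|_p=1$. Put $\phi=f^{p/2}$ and $X_{kj}=\log(\phi_k/\phi_j)$. Give the pair $(k,j)$ the mass $Q_{kj}\phi_k\phi_j/K$. The total mass is $m=\langle\phi\,Q\phi\rangle\le\rho'$. By symmetry,

$$\int\cosh X=\frac1K\sum_{k,j}Q_{kj}\frac{\phi_k^2+\phi_j^2}2\le1,\qquad \langle f^{p-1}Qf\rangle=\int\cosh\zeta X .$$

The map $\cosh t\mapsto\cosh\zeta t$ is nondecreasing and concave, since its derivative $\zeta\sinh(\zeta t)/\sinh t$ is nonnegative and nonincreasing for $t>0$. Jensen's inequality gives $\int\cosh\zeta X\le r(m)\le r(\rho')$.

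**Step 2: the resolvent.** For $z>r(\rho')$, the series $R=\sum_{t\ge0}z^{-t}Q^t$ converges, since $z>\rho'$. If $f\ge0$, then $g=Rf$ satisfies $g=f+Qg/z$. Multiply by $g^{p-1}$, average, and use (8) and Hölder's inequality. This gives

$$\|Rf\|_p\le\frac{\|f\|_p}{1-r(\rho')/z}. \tag{9}$$

**Step 3: localization.** Let $\langle f\rangle=0$, $\|f\|_p\le1$ and $f_t=W^tf$, so that $\|f_t\|_2\le\rho^t$. Set $a=\sqrt{T(T+1)/\rho}$ and

$$\Omega=\{k:|f_t(k)|>a\rho^t\text{ for some }0\le t\le T\}.$$

Chebyshev's inequality gives $\nu(\Omega)\le\rho/T$. Let $Q=1_\Omega W1_\Omega$. Splitting $W=(W-J)+J$ shows that

$$\|Q\|_2\le\rho':=\min\{1,\rho(1+1/T)\},$$

and therefore $r(\rho')\le r(\rho)(1+1/T)$. With $z=r(\rho)(1+1/T)^2$, the factor in (9) is at most $T+1$.

The vectors $y_t=1_\Omega|f_t|$ satisfy $y_{t+1}\le Qy_t+a\rho^t\mathbf 1$ for $t<T$. Since $Q\ge0$ and $\rho\le z$,

$$y_T\le Q^Ty_0+a\sum_{t<T}\rho^{T-1-t}Q^t\mathbf 1\le z^TR\big(y_0+(a/\rho)\mathbf 1\big).$$

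Using $z^T\le e^2r(\rho)^T$, we obtain

$$\|f_T\|_p\le a\rho^T+e^2r(\rho)^T(T+1)(1+a/\rho)\le45\rho^{-3/2}T^2r(\rho)^T .$$

Centering a general $f$ costs a factor of two. □

### A.4 Proof of Theorem 4.3

**The exponent.** Strict concavity of $\tanh$ on $[0,\infty)$ gives

$$2hv=\log\cosh h=\int_0^h\tanh t\,dt<h\tanh(h/2)<2h\tanh(h/4).$$

Thus $\operatorname{artanh}v<h/4$. The derivative $\Phi'=\operatorname{artanh}$ is convex on $[0,1)$, so

$$0<\Phi(v)\le\tfrac12v\operatorname{artanh}v<\frac{vh}8=\frac{\log(1/\rho)}{16}.$$

This proves $3/2<\kappa<25/16$. As $\rho\to0$, $\Phi(v)$ stays bounded, so $\kappa\to3/2$. As $\rho\to1$, we have $\log(1/\rho)\sim h^2/2$ and $\Phi(v)\sim h^2/32$, so $\kappa\to25/16$.

**Upper bound.** Take $\zeta=h^{-1}\operatorname{artanh}v<1/4$ and $1/p=(1+\zeta)/2$, so that $p\in[8/5,2]$. Then

$$\frac{\cosh\zeta h}{\cosh h}\,\rho^{1/p}=\rho^{3/2}\exp(\log\cosh\zeta h-v\zeta h)=\rho^{3/2}e^{-\Phi(v)}=\rho^\kappa .$$

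Apply Propositions 4.1 and 4.2 with $\lambda=\rho^T$. The $\lambda^2$ term is absorbed because $\kappa<2$.

**The two-arm network.** Let $b=e^h/(2\cosh h)$. Then $b/(1-b)=e^{2h}$ and $2\sqrt{b(1-b)}=\rho$. Define a chain $Q$ on states $(\chi,\ell)$, with arm $\chi\in\{\pm1\}$ and level $\ell\in\{0,\dots,H\}$, as follows.

- The level moves down with probability $b$ and up with probability $1-b$.
- An up move from level $H$ leaves the state unchanged.
- A down move from level $0$ is a *reset*: the level stays at $0$, and the arm is redrawn uniformly.

This chain is reversible with respect to $\mu(\chi,\ell)\propto e^{-2h\ell}$.

On functions odd in $\chi$, it acts as a tridiagonal matrix with off-diagonal entries $b$ and $1-b$. The only nonzero diagonal entry is $1-b\le\rho/2$, at level $H$. On the increments $f(\ell)-f(\ell-1)$ of even functions, it acts as a tridiagonal matrix with the same off-diagonal entries and zero diagonal. Both matrices are similar to nonnegative symmetric matrices with row sums at most $\rho$. So all nontrivial eigenvalues of $Q$ lie in $[-\rho,\rho]$.

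A reversible chain for which every $K\mu(x)$ is an integer defines a network. Replace each state $x$ by $K\mu(x)$ devices and set

$$W_{kj}=\frac{Q(x,y)}{K\mu(y)}\qquad\text{for }k\in x,\ j\in y. \tag{10}$$

The matrix $W$ is symmetric and stochastic, with the same nonzero eigenvalues as $Q$. For $k\in x$, row $k$ of $W^T$ gives total weight $Q^T(x,y)$ to the devices in $y$.

**Choice of a level.** Let $a_\ell$ be the probability of no reset in $T$ steps from level $\ell$. A monotone coupling gives $a_\ell\ge a_0$. If $H\ge T$, counting Dyck paths of length $2\lceil T/2\rceil$ gives $a_0\ge C_0T^{-3/2}\rho^T$, with $C_0=C_0(\rho)\in(0,1)$.

Let $L$ be the least integer of the same parity as $T$ such that

$$e^{-2hL}\le C_0T^{-3/2}\rho^T .$$

Then $L=vT+\frac3{4h}\log T+O(1)$, so $0<L<T$ for large $T$. Put $H=L+T$ and $x_*=(-1,L)$.

After a reset, the arm is uniform and independent of the level. By reversibility, the probability of going from level $0$ to level $L$ in any given number of steps is at most $e^{-2hL}$. Hence, for $x=(\chi,\ell)$,

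$$Q^T(x,x_*)\le a_\ell+\tfrac12e^{-2hL}<2a_\ell. \tag{11}$$

**Score laws.** Let $\gamma=\min(\beta,1-\beta)/8$. Give the devices in state $x=(\chi,\ell)$ any distribution function on $[0,1]$ satisfying

$$F_x(s)=s+2\gamma\chi+\gamma\,1\{x=x_*,\ s\ge\beta\}\qquad\text{for }|s-\beta|\le3\gamma .$$

On this interval, the test distribution function is $F(s)=s+\gamma\mu(x_*)1\{s\ge\beta\}$, and

$$\sum_yQ^T(x,y)F_y(s)=s+2\gamma\chi a_\ell+\gamma Q^T(x,x_*)1\{s\ge\beta\}.$$

On the positive arm, this function crosses $\beta$ at $s_x=\beta-2\gamma a_\ell<\beta$. On the negative arm, it crosses at $s_x=\beta+2\gamma a_\ell-\gamma Q^T(x,x_*)$, which exceeds $\beta$ by (11).

In the $\mu$-average of $F(s_x)$, the terms $\pm2\gamma a_\ell$ cancel. Reversibility gives

$$\sum_{x:\,\chi=-1}\mu(x)Q^T(x,x_*)=\mu(x_*)\,\frac{1+a_L}2 .$$

Consequently, by (6),

$$\beta-\bar c\;\longrightarrow\;\gamma\mu(x_*)\frac{1+a_L}2-\frac{\gamma\mu(x_*)}2=\frac\gamma2\,\mu(x_*)\,a_L. \tag{12}$$

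The construction (10) needs $\mu$ to be rational. If $b$ is irrational, replace it by a slightly larger rational number, keeping $T$ and $L$ fixed. This improves the spectral bound, preserves the strict inequality in (11), and changes (12) arbitrarily little.

**Size of the loss.** Count only the paths from level $L$ that first reach level $0$ at time $T$. The ballot theorem and Stirling's formula give

$$a_L\ge\frac LT\binom T{(T+L)/2}\Big(\frac\rho2\Big)^Te^{hL}\gtrsim T^{-1/2}\rho^Te^{hL}e^{-T\Phi(L/T)},$$

where implied constants depend only on $\rho$. We also have $\mu(x_*)\gtrsim e^{-2hL}$, and the minimality of $L$ gives $e^{-hL}\gtrsim T^{-3/4}\rho^{T/2}$. Since $\Phi'(v)<h/4$,

$$T\Phi(L/T)\le T\Phi(v)+\tfrac3{16}\log T+O(1).$$

So the limit in (12) is $\gtrsim\gamma T^{-23/16}\rho^{3T/2}e^{-T\Phi(v)}\ge\gamma T^{-3/2}\rho^{\kappa T}$. □

### A.5 Proof of Theorem 4.4

Since $\Delta_1(\lambda)\le\Delta^{\rm gen}(\lambda)$, we bound $\Delta^{\rm gen}$ from above and $\Delta_1$ from below.

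**Upper bound.** For $B=1$, we have $D[1]=0$. Hence $u_k\le1$, and

$$\|D(\beta)\|_2=\|D[1_{[0,\beta]}-\beta]\|_2\le\sigma:=\lambda\sqrt{\beta(1-\beta)} .$$

Fix an integer $i_0$ and $\eta>0$. The $O$-terms below may depend on $i_0$, $\eta$ and $\beta$. By (7) with $p=2$, the devices with $|u_k-\beta|>2^{i_0}\lambda$ contribute to (2) at most

$$\lambda^2+C\lambda^{3/2}\log\frac e\lambda\sum_{i>i_0}(i+1)2^{-i/2}, \tag{13}$$

where $C$ is an absolute constant.

Call the other devices *near*. Their $u_k$ lie in a bounded number of cells $I_j=[a_j,a_{j+1})$, where $a_j=\beta+j\eta\sigma$. Let $m_j$ be the fraction of devices that are near and have $u_k\in I_j$. Let $Y_k$ be the maximum of $|D_k(a)-D_k(\beta)|$ over the endpoints $a$ of these cells. Part 2 of Lemma A.1 gives $\|Y\|_2=O(\lambda^{3/2})$.

Apply Lemma A.2 to each cell with $p=2$ and $\tau=\lambda^{3/2}$. The near devices contribute at most

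$$\frac{\lambda\sqrt\sigma}{2\pi}\log\frac1\lambda\;\sum_j\sqrt{\eta m_j}+O(\lambda^{3/2}). \tag{14}$$

Let $d_j=\operatorname{dist}(\beta,I_j)/\sigma$. For a near device with $u_k\in I_j$, we have $G_k(a_j)\le\beta\le G_k(a_{j+1})$. This implies $\sigma d_j\le|D_k(\beta)|+Y_k$, and so $\sum_jm_jd_j^2\le1+o(1)$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_j\sqrt{\eta m_j}\Big)^2\le\sum_jm_j(1+d_j^2)\;\sum_j\frac\eta{1+d_j^2}\le(2+o(1))(\pi+2\eta).$$

Add (13) and (14), and divide by $\lambda^{3/2}\log(1/\lambda)$. Letting $\lambda\to0$, and then $\eta\to0$ and $i_0\to\infty$, gives the upper bound.

**Lower bound: a kernel.** The density $\frac2\pi(1+x^2)^{-2}$ has variance one, and its square root has integral $\sqrt{2\pi}$. Truncate and discretize it. For arbitrarily small $\eta>0$, this gives a symmetric, finitely supported, rational probability vector $(m_j)$ such that $\sum_j m_j(j\eta)^2\le1$ and $\sum_j\sqrt{\eta m_j}$ is arbitrarily close to $\sqrt{2\pi}$. Fix such a choice, and discard the indices with $m_j=0$. Set

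$$\lambda_0=\frac\lambda{1+\eta},\qquad\sigma_0=\lambda_0\sqrt{\beta(1-\beta)},\qquad\omega=\eta\sigma_0,\qquad R=\Big\lfloor\frac{\lambda^{-1/2}}{\log(1/\lambda)}\Big\rfloor .$$

Let $I_j$ be the interval of length $\omega$ centered at $\beta+j\omega$. Choose $K_1$ so that each $K_1m_j$ is an integer larger than $2R$. Divide $I_j$ into $K_1m_j$ equal parts, and list the midpoints of all the parts as $t_1,\dots,t_{K_1}$. Their average is $\beta$.

Let $[a,a']$ be the convex hull of the $I_j$, and put

$$\varphi_0=\frac{1_{[0,a)}}a-\frac{1_{(a',1]}}{1-a'} .$$

Then $\|\varphi_0\|_{L^2}^2\to1/(\beta(1-\beta))$ as $\lambda\to0$. For $t_k\in I_j$, define

$$d(k,u)=-(t_k-\beta)\varphi_0(u)+\frac{2\lambda_0}{\sqrt{m_j\omega}}\,1_{I_j}(u)\sum_{r=1}^R\sin\frac{2\pi r(t_k-u)}\omega. \tag{15}$$

This kernel has mean zero in each variable, and $\sup|d|=O(\lambda^{1/2}R)=o(1)$.

**Norm of the kernel.** View $d$ as an operator from $L^2[0,1]$ to functions of $k$. By trigonometric orthogonality, the second term of (15) is $\lambda_0$ times a partial isometry. Its initial space consists of functions supported in $[a,a']$. Its range consists of functions with mean zero on every group $\{k:t_k\in I_j\}$.

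In the first term, replace $t_k-\beta$ by $j\omega$. The result is a rank-one operator of norm at most $(1+o(1))\lambda_0$. Its initial space and range are orthogonal to those of the second term, so their sum also has norm at most $(1+o(1))\lambda_0$. The replacement changes the operator by at most $\frac\omega2\|\varphi_0\|_{L^2}=(\eta/2+o(1))\lambda_0$. Thus $d$ has norm at most $\lambda$ when $\lambda$ is small.

**Quantiles of the kernel.** Put $\tilde G_k(u)=u+\int_0^ud(k,\cdot)$. If $t_k\in I_j$ lies at distance $y_k$ from the left end of $I_j$, then

$$\tilde G_k(t_k)-\beta=b_k:=\lambda_0\sqrt{\frac\omega{m_j}}\sum_{r=1}^R\frac{1-\cos(2\pi ry_k/\omega)}{\pi r}\ge0 .$$

Since $\tilde G_k'=1+o(1)$ uniformly, $\tilde G_k$ crosses $\beta$ at $s_k=t_k-(1+o(1))b_k$. The cosines average to zero within each group, and $\log R\sim\frac12\log(1/\lambda)$. Hence

$$\beta-\langle s\rangle=(1+o(1))\,\frac{\lambda_0\sqrt{\sigma_0}}{2\pi}\log\frac1\lambda\;\sum_j\sqrt{\eta m_j}. \tag{16}$$

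**A symmetric network.** Use devices $(k,i)$ with $k\le K_1$ and $i\le K_2$. The scores of device $(k,i)$ are uniform on $U_i=((i-1)/K_2,i/K_2]$, so the test score is uniform on $[0,1]$. Let $d_{k,i}$ be the average of $d(k,\cdot)$ over $U_i$, and set

$$A_{(k,i),(k',i')}=\frac{1+d_{k,i'}+d_{k',i}}{K_1K_2}.$$

This matrix is symmetric, positive and stochastic. We have $A-J=Z+Z^\top$, where $Z$ maps centered functions of $i$ to centered functions of $k$ and vanishes on the orthogonal complement of the former. These two subspaces are orthogonal, so $\|A-J\|_2=\|Z\|_2\le\lambda$.

The mixed distribution function at device $(k,i)$ is the linear interpolation of $\tilde G_k$ on the grid of step $1/K_2$. Apply (6) and let $K_2\to\infty$. This shows that $\Delta_1(\lambda)$ is at least (16). Finally, let $\eta\to0$ with $\sum_j\sqrt{\eta m_j}\to\sqrt{2\pi}$. □

### A.6 Proof of Theorem 5.1

**Upper bound.** In (5), each $\int_0^uf_j$ lies in $[0,B]$, and the rows of $A-J$ sum to zero. By symmetry of $W$,

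$$\beta-u_k=D_k(u_k)\le\frac B2\sum_j\Big|(W^T)_{kj}-\frac1K\Big|=\frac B2\big\|(W^T-J)K1_{\{k\}}\big\|_1\le\frac B2K^\theta\|W^T-J\|_p .$$

By Lemma A.1, the same bound holds for $\beta-c_k$. For $\theta\le1/2$ we have $\zeta=1-2\theta$. Since $(\log\cosh)''\le1$,

$$K^\theta\Big(\frac{\cosh\zeta h}{\cosh h}\Big)^T\le\exp\big(-2\theta h\tanh h\,(T-T^*)+2\theta^2h^2T\big).$$

Choose $\theta=(T-T^*)\tanh h/(2hT)\in(0,1/2)$. Proposition 4.2 and the identity $\tanh^2h=1-\rho^2$ give (4). The right side of (4) tends to zero when $T\ge(1+\delta)T^*$ and $K\to\infty$.

**Lower bound.** Choose $h'>h$ such that

$$(1-\delta/2)h'<h\qquad\text{and}\qquad(1-\delta)\tanh h'<(1-\delta/2)\tanh h .$$

Take the two-arm chain $(Q,\mu)$ of Appendix A.4 with parameter $h'$ and height $H=\lfloor(1-\delta/2)\log K/(2h)\rfloor$. Then $K\min_x\mu(x)\to\infty$. We can therefore round $\mu$ to a probability vector $\mu'$ such that every $K\mu'(x)$ is an integer and $\mu'/\mu\to1$ uniformly.

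Choose $\eta\to0$ with $(1-\eta)\mu\le\mu'$. For $x\ne y$, set

$$Q'(x,y)=(1-\eta)\frac{\mu(x)}{\mu'(x)}Q(x,y),$$

and put the remaining mass on the diagonal. The chain $Q'$ is reversible with respect to $\mu'$, and its Dirichlet form is $1-\eta$ times that of $Q$. By the Courant–Fischer theorem, its nontrivial eigenvalues have modulus at most $1/\cosh h'+o(1)\le\rho$. So (10) gives an admissible network with exactly $K$ devices.

The chain $Q'$ is $Q$ with pauses inserted. Under $Q$, the depth below level $H$ reached within $T$ steps from the top is at most the largest net number of down moves in a time interval. The mean of each such count is at most $T\tanh h'$. For $T\le(1-\delta)T^*$ and large $K$, this is at most $H-2\delta'\log K$, for some fixed $\delta'>0$. Hoeffding's inequality and a union bound over intervals show that the walk from level $H$ stays above level $\delta'\log K$ with probability $1-o(1)$. The same then holds under $Q'$.

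Give score $0$ to all devices above level $\delta'\log K$, and score $1$ to the others. Take $M=2$ and equal sample sizes with $n_k/(n_k+1)>\beta$. For large $K$, a device at level $H$ has $q_k=1/2$. Its coverage is the $\mu'$-mass of the levels above $\delta'\log K$, which tends to zero. Since $\Delta^{\max}_{K,T}(\rho)\le\beta$ always holds, the claim follows. □
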